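\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bfseries\boldmath #1.}\ }
\newcommand{\A}{\mathcal A}
\newcommand{\St}{\mathcal S}
\newcommand{\Hi}{\mathcal H}
\newcommand{\Me}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\eone}{\mathbf e_1}
\newcommand{\vol}{\operatorname{vol}}

\title{\bfseries Extreme State Aggregation\\ Beyond Small Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme state aggregation replaces a history-based reinforcement learning
problem by a finite-state MDP whose optimal policies are $\eps$-optimal,
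however the histories within a state are weighted. We determine the
worst-case size of such an MDP when the action space is arbitrary and the
optimal Q-values, as functions of the action, span together with the
constants at most $m\ge3$ dimensions. Let $H=1/(1-\g)$ for discount $\g$.
Discretizing the Q-values gives order $(H^3/\eps)^m$ states. We show that the
square root, order $(H^3/\eps)^{m/2}$, suffices. For $\g\ge\frac12$ and
$\eps\le c_mH^{-(2m+11)}$ we construct finite MDPs for which every map from
histories to states needs this many. The two bounds differ by a factor
depending only on $m$. For Q-values that are quadratic on a $d$-dimensional
ball of actions, and fixed $\g$, the worst-case size is
$\eps^{-1-\lfloor(d+1)^2/4\rfloor/2}$ up to logarithmic factors.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

%=====================================================================
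\section{Introduction}\label{sec:intro}

A reinforcement learning agent that makes no Markov assumption has to base its
decisions on its whole history. To plan efficiently, it can map histories to
finitely many states, average the dynamics within each state, and solve the
resulting \emph{surrogate} Markov decision process (MDP). Hutter
\cite[Thm.\,11]{Hut14} showed that $(3H^3/\eps)^{|\A|}$ states always suffice
for the solution to be $\eps$-optimal, whichever weights are used in the
averages. Here $\A$ is the action space and $H=1/(1-\g)$ the effective
horizon. His map rounds the vector of optimal Q-values to a grid. He asked
whether actions can be handled better, whether continuous actions can be
handled directly, and whether the powers of $H$ can be lowered.

Recording only the optimal value and an optimal action does not work, by a
counterexample of Leike \cite[Thm.\,10]{Hut16}. Majeed and Hutter \cite{MH21b}
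also record the set of near-optimal actions, and obtain
$O(|\A|2^{|\A|}H^3/\eps)$ states in our normalization. Spelling out each action
bit by bit makes the dependence on $|\A|$ polylogarithmic \cite{MH21a,MH21b},
but then a different decision process is aggregated. Lower bounds are left open
in \cite{MH21b}. The classical examples of large aggregation loss
\cite{TV96,Van06} concern a given partition, so they do not rule out a better
partition of the same size.

For large or continuous $\A$, neither bound for the original process is of use.
What Hutter's grid really depends on, however, is the dimension $m\le|\A|$ of
the span of the constants and the functions $Q^*(h,\cdot)$. We call $m$ the
\emph{rank}; low-rank Q-functions are studied for instance in \cite{SSXY20}.
With a net of this span in place of the grid, his construction gives
$O_m((H^3/\eps)^m)$ states for any $\A$. This is the best earlier bound we know
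that is free of $|\A|$.

Our main result is that this bound can be improved to its square root and no
further. Let $N_m(\eps,\g)$ be the worst-case number of states needed at rank at
most $m$ (Section~\ref{sec:setup}). For $m\ge3$, $\g\ge\frac12$ and
$\eps\le c_mH^{-(2m+11)}$,
\begin{equation}\label{eq:main}
  N_m(\eps,\g)\;=\;\Theta_m\bigg(\Big(\frac1{\eps(1-\g)^3}\Big)^{m/2}\bigg).
\end{equation}

For the upper bound, we show that only the optimal value has to be recorded with
small additive error. The action gaps are needed only up to a constant
\emph{factor} (Section~\ref{sec:appr}). A volume argument from convex geometry
counts the gap functions at this resolution (Section~\ref{sec:upper}). The lower
bound is the main construction of the paper (Section~\ref{sec:lower}). It holds
for every map from histories to states, including maps that use the time, past
actions, or full knowledge of the environment. Like the upper bounds quoted
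above, it concerns maps that work for all weightings. The exponent of $\eps$
stays the same if the weights may not depend on the action. Finally we find the
exponent of $\eps$ for quadratic Q-values on a ball (Section~\ref{sec:quad}),
and list what remains open (Section~\ref{sec:disc}).
Appendix~\ref{app:notation} collects the notation.

The results depend on each other as follows; Theorem~\ref{thm:indep} stands
alone.
\[
\begin{array}{rcl}
\text{Lemma~\ref{lem:value}}&\longrightarrow&\text{Theorem~\ref{thm:safe} [$\phi Vf$]}\\
\text{Theorem~\ref{thm:safe}, Lemma~\ref{lem:cover}}&\longrightarrow&\text{Theorem~\ref{thm:upper} [upper bound]}\\
\text{Lemmas~\ref{lem:value} and \ref{lem:squeeze}}&\longrightarrow&\text{Theorem~\ref{thm:lower} [lower bound]}\\
\text{Theorem~\ref{thm:safe}, Lemma~\ref{lem:squeeze}}&\longrightarrow&\text{Theorem~\ref{thm:quad} [quadratic $Q^*$]}
\end{array}
\]

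%=====================================================================
\section{Feature Maps and Surrogate MDPs}\label{sec:setup}

We use the framework of \cite{Hut14}, except that $\A$ may be any non-empty set.
Upper-case $Q,V,\Pi$ refer to the original process and lower-case $q,v,\pi$ to
the surrogate.

\paradot{Environments and values}
Observations $o$ and rewards $r\in[0,1]$ range over finite sets. A history is a
string $h=o_1r_1a_1\dots o_tr_t$, and $\Hi$ is the set of histories. An
environment is an arbitrary kernel $P(o'r'|ha)$, and $h':=hao'r'$ denotes the
next history. A policy is a map $\Pi:\Hi\to\A$, with expected $\g$-discounted
reward sum $V^\Pi(h)\in[0,H]$, where $0\le\g<1$ and $H:=1/(1-\g)$. The optimal
values are the unique bounded solution of
\[
  Q^*(h,a)=\E[r'+\g V^*(h')\,|\,ha],\qquad V^*(h)=\sup_aQ^*(h,a).
\]
The \emph{gap function} of $h$ is $f_h(a):=V^*(h)-Q^*(h,a)$. It has values in
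$[0,H]$ and infimum $0$. Let $h_{(0)}=h,h_{(1)},\dots$ be the histories generated
by $\Pi$ from $h$. Telescoping gives
\begin{equation}\label{eq:loss}
  V^*(h)-V^\Pi(h)=\E\sum_{t\ge0}\g^tf_{h_{(t)}}\big(\Pi(h_{(t)})\big).
\end{equation}

\paradot{Surrogate MDPs}
A feature map $\phi$ maps $\Hi$ onto a finite set $\St$. We write $h\in s$ for
$\phi(h)=s$. A \emph{weighting} $B$ (a dispersion probability in \cite{Hut14})
assigns to each $(s,a)$ a discrete distribution $B(\cdot|sa)$ on the histories
in $s$. For $v:\St\to\R$ let
\[
  T_v(h,a):=\E[r'+\g v(\phi(h'))\,|\,ha].
\]
The surrogate MDP averages rewards and transitions with respect to $B$, so its
optimal values are the unique bounded solution of
\begin{equation}\label{eq:surr}
  q^*(s,a)=\sum_{h\in s}B(h|sa)\,T_{v^*}(h,a),\qquad v^*(s)=\sup_aq^*(s,a).
\end{equation}
Its \emph{value error} is $e(h):=v^*(\phi(h))-V^*(h)$. A policy $\pi:\St\to\A$ is
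\emph{$\xi$-greedy} if $q^*(s,\pi(s))\ge v^*(s)-\xi$ for all $s$.

\paradot{Safe maps}
We call $\phi$ \emph{$\eps$-safe} if for every $B$ there is a $\xi>0$ such that
every $\xi$-greedy $\pi$ satisfies $V^*(h)-V^{\pi\circ\phi}(h)\le\eps$ for all
$h$. The slack $\xi$ only takes care of suprema that are not attained. For
finite $\A$, safety says that every optimal policy of every surrogate is
$\eps$-optimal. This is the guarantee proved in \cite{Hut14,MH21b}.

The \emph{admissible} actions of a state are
\[
  G(s):=\{a: f_h(a)\le\eps\text{ for all }h\in s\}.
\]
By \eqref{eq:loss}, an $\eps$-optimal policy $\pi\circ\phi$ uses only admissible
actions. Hence for $\eps$-safe $\phi$,
\begin{equation}\label{eq:adm}
  G(s)\ne\emptyset\quad\text{and}\quad v^*(s)=\sup_{a\in G(s)}q^*(s,a)
  \qquad\text{for all $s$ and $B$.}
\end{equation}

\paradot{Rank}
The \emph{rank} of $P$ is the dimension of the span of the constant function $1$
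and all functions $Q^*(h,\cdot)$ on $\A$. For example, if $P$ is an MDP in the
observations and every $a\mapsto P(o'r'|oa)$ is a linear combination of the same
$m$ action features, then the rank is at most $m$. Let $N(P,\eps)$ be the least
number of states of an $\eps$-safe map, and
\[
  N_m(\eps,\g):=\sup\{N(P,\eps): P\text{ has rank at most }m\},
\]
where the observation, reward and action spaces may vary with $P$. Positive
constants $c_m,C_m,c_d,C_d$ depend only on their index and may change between
occurrences. We write $|\cdot|$ for the Euclidean norm, $\Ball$ for the closed
unit ball, and $\mathbf e_i$ for the unit vectors.

%=====================================================================
\section{Approximate Aggregation for General $\A$}\label{sec:appr}

This section gives a sufficient condition for safety that is weaker than
uniformity of $Q^*$. We first bound the value error by the usual contraction
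argument, cf.\ \cite{Hut14,AHL16}.

\begin{lemma}[Value error]\label{lem:value}
Suppose that $V^*$ varies by at most $\omega$ within each state, and that
$\inf_a\sup_{h\in s}f_h(a)\le\eta$ for each $s$. Then $|e(h)|\le(\omega+\eta)H$
for all $B$ and $h$.
\end{lemma}

\begin{proof}
Let $W:=\sup_h|e(h)|$, so that $|T_{v^*}-Q^*|\le\g W$. For $h\in s$,
\eqref{eq:surr} gives
\begin{equation}\label{eq:qgap}
  \Big|\,q^*(s,a)-V^*(h)+\sum_{\tilde h\in s}B(\tilde h|sa)f_{\tilde h}(a)\Big|
  \;\le\;\omega+\g W .
\end{equation}
The sum is non-negative, and its infimum over $a$ is at most $\eta$. Taking the
supremum of $q^*(s,a)$ over $a$ yields $W\le\omega+\eta+\g W$.
\end{proof}

Call non-negative functions $f,\tilde f$ \emph{$(\Lambda,\de)$-similar} if
pointwise
\[
  f+\de\le\Lambda(\tilde f+\de)\qquad\text{and}\qquad\tilde f+\de\le\Lambda(f+\de).
\]
This will play the role that equality of the near-optimal action sets plays in
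\cite{MH21b}. It has no sharp threshold, which is why the number of classes need
not grow with $|\A|$.

\begin{theorem}[$\phi Vf$]\label{thm:safe}
Let $\de>0$ and $\Lambda\ge1$. Suppose that whenever $\phi(h)=\phi(\tilde h)$, we
have $|V^*(h)-V^*(\tilde h)|\le\de$, and $f_h,f_{\tilde h}$ are
$(\Lambda,\de)$-similar. Then $\phi$ is $5\Lambda^2H^2\de$-safe.
\end{theorem}

\begin{proof}
Since $\inf f_h=0$, Lemma~\ref{lem:value} applies with $\omega=\de$ and
$\eta=(\Lambda-1)\de$. So $W:=\sup|e|\le\Lambda H\de$. Let $\pi$ be $\de$-greedy,
$a=\pi(s)$ and $h\in s$. Then $q^*(s,a)\ge V^*(h)-W-\de$, so by \eqref{eq:qgap}
the $B$-average of $f_{\tilde h}(a)$ is at most $2\de+2W$. Similarity transfers
this bound to $h$ itself:
\[
  f_h(a)\le\Lambda(3\de+2W)\le5\Lambda^2H\de .
\]
Now apply \eqref{eq:loss}.
\end{proof}

%=====================================================================
\section{Extreme Aggregation at Rank $m$}\label{sec:upper}

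It remains to count gap functions up to similarity. Near-optimal action sets
correspond to caps of a convex body, and the next lemma is essentially the known
bound on the number of substantially different caps \cite{AFM17,AAFM20}; see
\cite{VW18} for the link to Hilbert geometry. We include a short proof of the
form we need. Its key idea, packing large caps in the body and small ones in the
dual space, is that of \cite{AAFM20}. We use John's theorem \cite{Joh48}: for
every convex body $K\subset\R^d$ there are a point $\bar x$ and an ellipsoid $E$
centered at $0$ with $\bar x+E\subseteq K\subseteq\bar x+dE$.

\begin{lemma}[Counting gap functions]\label{lem:cover}
Let $m\ge3$ and $0<\rho\le1$. Let $\mathcal L$ be a linear space of bounded
functions on $\A$ that contains the constants and has dimension at most $m$. Then
$\{f\in\mathcal L:\inf f=0,\ \sup f\le1\}$ can be split into at most
$C_m\rho^{-(m-2)/2}$ classes, such that any two members of a class are
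$(C_m,\rho)$-similar.
\end{lemma}

\begin{proof}
Let $1,\psi_1,\dots,\psi_d$ be a basis of $\mathcal L$. We may assume
$1\le d\le m-1$. The closed convex hull $K$ of $\psi(\A)$ is a convex body in
$\R^d$, and after a change of basis $\Ball\subseteq K\subseteq d\Ball$. Put
\[
  f_\theta(x):=\max_{y\in K}\langle\theta,y\rangle-\langle\theta,x\rangle,
  \qquad\text{so that}\qquad 2|\theta|\le\max_Kf_\theta\le2d|\theta| .
\]
Every function to be classified is $f_\theta\circ\psi$ with $|\theta|\le\frac12$.
It suffices to establish similarity on $K$.

\emph{Unit vectors.} Fix $0<t\le1$ and let $|\theta|=1$. Consider the cap
$K_\theta:=\{x\in K:f_\theta(x)\le t\}$, a zero $x_0\in K$ of $f_\theta$, and an
ellipsoid with $\bar x+E\subseteq K_\theta\subseteq\bar x+dE$. For every $y\in K$,
\begin{equation}\label{eq:shrink}
  x_0+\lambda_y(y-x_0)\in K_\theta,\qquad\text{where }\lambda_y:=\frac t{f_\theta(y)+t}.
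\end{equation}
With $E^\circ$ the polar ellipsoid, define
\[
  X_\theta:=\bar x+\tfrac12E\qquad\text{and}\qquad
  X'_\theta:=\theta+\tfrac t{4d}E^\circ .
\]

(a) Suppose $X_\theta$ and $X_{\tilde\theta}$ share a point $x$. The affine
function $\tilde f:=f_{\tilde\theta}$ is non-negative on $\bar x+E$, so its linear
part is bounded on $E$ by $\tilde f(\bar x)$. Hence
$\frac12\tilde f(\bar x)\le\tilde f(x)\le t$, and
$\tilde f\le(d+1)\tilde f(\bar x)\le2(d+1)t$ on $K_\theta$. By \eqref{eq:shrink}
and $\tilde f(x_0)\ge0$, we get $\tilde f(y)\le2(d+1)(f_\theta(y)+t)$ on $K$. By
symmetry, the two functions are $(2d+3,t)$-similar. Moreover, all $X_\theta$ lie
in $K$ and avoid the interior of $(1-t)K$, because $(1-t)K+t\Ball\subseteq K$. So
they lie in a common set of volume at most $C_dt$.

(b) Let $\theta+z\in X'_\theta$. Then $\langle z,\cdot\rangle$ varies by at most
$t/2$ on $K_\theta$. By \eqref{eq:shrink},
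$|\langle z,y-x_0\rangle|\le\frac12(f_\theta(y)+t)$ for all $y\in K$. The function
$f_\theta-\langle z,\cdot-x_0\rangle$ therefore has its minimum over $K$ in
$[-t/2,0]$. Subtracting this minimum gives $f_{\theta+z}$, so
\[
  \tfrac12f_\theta-\tfrac t2\;\le\;f_{\theta+z}\;\le\;\tfrac32f_\theta+t .
\]
Thus $f_{\theta+z}$ and $f_\theta$ are $(2,t)$-similar. If $X'_\theta$ meets
$X'_{\tilde\theta}$, then $f_\theta$ and $f_{\tilde\theta}$ are $(4,t)$-similar.
Also $2|\theta+z|\le3d+1$, so all $X'_\theta$ lie in $2d\Ball$.

(c) We have $\vol(X_\theta)\vol(X'_\theta)=(t/8d)^d\vol(\Ball)^2$. So every unit
$\theta$ satisfies
\[
  \vol(X_\theta)\ge c_dt^{(d+1)/2}\qquad\text{or}\qquad
  \vol(X'_\theta)\ge c_dt^{(d-1)/2}.
\]
Among the $\theta$ of the first kind take a maximal family with disjoint
$X_\theta$, and among the others a maximal family with disjoint $X'_\theta$. By
comparing volumes, each family has at most $C_dt^{-(d-1)/2}\le C_mt^{-(m-2)/2}$
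members. Assign each $\theta$ to a member of its kind whose set meets its own. By
(a) and (b), this splits the unit vectors into at most $C_mt^{-(m-2)/2}$ classes
of $(C_m,t)$-similar functions.

\emph{General vectors.} If $|\theta|\le\rho$ then $f_\theta\le2d\rho$, so these
$\theta$ form one class. Otherwise $2^{-i-1}<|\theta|\le2^{-i}$ for some $i\ge1$
with $t:=2^i\rho\le1$. Then $f_\theta+\rho$ is within a factor $2$ of
$2^{-i}(f_{\theta/|\theta|}+t)$. Classify $\theta$ by $i$ and by the class of
$\theta/|\theta|$ at scale $t$. Since $m\ge3$, the number of classes is at most
$1+\sum_iC_m(2^i\rho)^{-(m-2)/2}\le C_m\rho^{-(m-2)/2}$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For $m\ge3$, $0\le\g<1$ and $0<\eps\le H$, every $P$ of rank at most $m$ has an
$\eps$-safe map with at most $C_m(H^3/\eps)^{m/2}$ states.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the similarity constant of Lemma~\ref{lem:cover}, and put
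$\de:=\eps/(5\Lambda^2H^2)$ and $\rho:=\de/H$. Let $\phi(h)$ consist of
$\lfloor V^*(h)/\de\rfloor$ and the class of $f_h/H$. This map is $\eps$-safe by
Theorem~\ref{thm:safe}, and it has at most $(H/\de+1)\,C_m(H/\de)^{(m-2)/2}$
states.
\end{proof}

%=====================================================================
\section{Limits of Aggregation}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is tight. Put $k:=m-2$. The examples in
this section are MDPs in the observations, with actions in $\R^k$. Their Q-values
are combinations of $1,a_1,\dots,a_k,|a|^2$, so their rank is at most $m$.

We start with a simple example that settles the exponent of $\eps$. It needs only
the action-independent weightings of classical state aggregation
\cite{Van06,AHL16}.

\begin{theorem}[Action-independent $B$]\label{thm:indep}
Let $m\ge3$, $\g\ge\frac12$ and $0<\eps\le c_m$. There is a finite deterministic
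MDP of rank at most $m$ for which every $\eps$-safe map has at least
$c_mH\eps^{-m/2}$ states. This holds even if safety is required only for
weightings that do not depend on $a$.
\end{theorem}

\begin{proof}
Let $n:=\lfloor(4k\eps)^{-1/2}\rfloor-2$, $U:=\{1,\dots,n\}^k$ and
$\A:=U\cup\{0,-\eone,-2\eone\}$. For $u,a\in\A$ put
$g_u(a):=2\eps|a-u|^2\le\frac12$. Let $Y$ be a grid of spacing $8\eps$ in
$[H/2,H]$ with at least $H/(16\eps)$ points. There are two kinds of observations,
for $y\in Y$:
\begin{itemize}
\item $(u,y)$ with $u\in U\cup\{0\}$ is absorbing and pays $y/H-g_u(a)$. Its
\emph{target} is $u$.
\item $(u,y)^?$ with $u\in U$ pays $y/H-g_{-\eone}(a)$. It moves to $(0,y)$ if
$a=-2\eone$, and to $(u,y)$ otherwise. Its target is $-\eone$.
\end{itemize}
In both cases $V^*=y$, and the gap function is $g$ centered at the target. Only
the target has gap at most $\eps$. So under a safe map, all histories in a state
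have the same target.

Suppose $|\St|<|U||Y|$. Then there is a pair $(u,y)\in U\times Y$ such that no
state with target $u$ has least value $y$. Let $h$ end in $(u,y)^?$. Let $B$
select a history of least value in each state with target in $U$, one of greatest
value in each state with target $0$, and $h$ in $\phi(h)$. Elsewhere $B$ selects
any history.

Let $\Delta$ be the largest excess of $v^*(s)$ over the least value in $s$, among
states with target in $U$. The successor of the selected history has the same
target and value, so \eqref{eq:surr} gives $\Delta\le\g\Delta$, i.e.\
$\Delta\le0$. In the same way, $v^*(s)$ is at least the greatest value in $s$ if
the target is $0$. Hence for $a\ne-2\eone$,
\[
  q^*(\phi(h),a)\le y/H+\g(y-8\eps)\le y-4\eps
  <y-2\eps\le q^*(\phi(h),-2\eone).
\]
The surrogate thus chooses an action with gap $2\eps$, contradicting safety. So
$|\St|\ge|U||Y|\ge c_mH\eps^{-m/2}$.
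\end{proof}

\paradot{What a safe map must record}
In this example one value error causes one mistake. To reach $H^3/\eps$, errors
must add up over $H$ steps of the surrogate, and then cause mistakes during $H$
steps of the real process. This requires control over arbitrary safe maps, which
the next lemma provides. Its proof mixes the optimistic and pessimistic Bellman
operators known from bounded-parameter MDPs \cite{GLD00}.

\begin{lemma}[Inadmissible policies]\label{lem:squeeze}
Let $\phi$ be $\eps$-safe, with $\eps>0$.
\begin{itemize}
\item[(i)] Suppose every history $\bar h$ reachable from $h$ under $\Pi$,
including $h$, satisfies $\Pi(\bar h)\notin G(\phi(\bar h))$ or $V^*(\bar h)=0$.
Then $V^\Pi(h)\le V^*(\tilde h)$ for all $\tilde h$ with $\phi(\tilde h)=\phi(h)$.
\item[(ii)] If every history with $V^*>0$ has an action with gap exactly $2\eps$,
then $V^*$ varies by at most $2\eps H$ within each state.
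\end{itemize}
\end{lemma}

\begin{proof}
(i) We are pessimistic about admissible actions and optimistic about the others:
\[
  F_v(s,a):=\begin{cases}\inf_{\bar h\in s}T_v(\bar h,a)&\text{if }a\in G(s),\\
                         \sup_{\bar h\in s}T_v(\bar h,a)&\text{if }a\notin G(s).\end{cases}
\]
The map $v\mapsto\sup_aF_v(\cdot,a)$ is a $\g$-contraction of $[0,H]^\St$. Let
$v^\circ$ be its fixed point. For $\zeta>0$, let $B(\cdot|sa)$ be a point mass on
a history that attains $F_{v^\circ}(s,a)$ up to $\zeta$. The Bellman operator of
this surrogate moves $v^\circ$ by at most $\zeta$. Hence $|v^*-v^\circ|\le\zeta H$
and $|q^*-F_{v^\circ}|\le\zeta+\g\zeta H$. Letting $\zeta\to0$ in \eqref{eq:adm}
gives
\[
  v^\circ(s)=\sup_{a\in G(s)}F_{v^\circ}(s,a)\le\sup_aT_{v^\circ}(\tilde h,a)
  \qquad\text{for all }\tilde h\in s.
\]
So $\sup(v^\circ\circ\phi-V^*)\le\g\sup(v^\circ\circ\phi-V^*)$, which means
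$v^\circ\circ\phi\le V^*$.

On the other hand, the fixed point equation gives
$v^\circ(\phi(\bar h))\ge T_{v^\circ}(\bar h,a)$ whenever
$a\notin G(\phi(\bar h))$. Let $\Delta$ be the supremum of
$V^\Pi(\bar h)-v^\circ(\phi(\bar h))$ over the reachable $\bar h$. This difference
is at most $0$ if $V^*(\bar h)=0$, and at most $\g\Delta$ otherwise. Hence
$\Delta\le0$, and $V^\Pi(h)\le v^\circ(\phi(h))\le V^*(\tilde h)$.

(ii) Let $\Pi$ play an action with gap $2\eps$ wherever $V^*>0$. Such an action is
inadmissible, and $V^\Pi\ge V^*-2\eps H$ by \eqref{eq:loss}. Apply (i).
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge3$, $\g\ge\frac12$ and $0<\eps\le c_mH^{-(2m+11)}$. There is a finite MDP
of rank at most $m$ for which every $\eps$-safe map $\phi:\Hi\to\St$ has
\[
  |\St|\;\ge\;c_m\,(H^3/\eps)^{m/2}.
\]
The same holds with a solid cube in $\R^{m-2}$ as the action space.
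\end{theorem}

The idea is as follows. Values lie in many narrow \emph{windows}, which a safe map
must keep apart. Each observation announces the next window. A small map has no
room to record the announcement, so $B$ can steer the surrogate by its choice of
histories. We let it stay within one set of windows and round values down at every
step, and stay within another set without rounding down. In a third set of
windows, the resulting difference makes a bad action look best. The real process
is not steered, and keeps returning to the third set.

\begin{proof}
\emph{Parameters.} Put
\[
  \de:=\frac{1000\,\eps}{H^2},\quad w:=\lceil H^3\rceil,\quad
  J:=\Big\lfloor\frac H{8w\de}\Big\rfloor,\quad
  n:=\Big\lfloor\sqrt{\tfrac H{128k\de}}\Big\rfloor,\quad
  b:=\sqrt{\tfrac H{128}},\quad b':=\sqrt{\tfrac\eps{4\de}}
\]
and $W:=3\eps H^2$. We have $H\ge2$ and $w\le2H^3$. For small $c_m$ we also have
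$b,b'\le H\le n$, $w\de\le\frac18$ and $W\le H/4$.

\emph{Actions.} Split the residues modulo $2b$ into four half-open intervals of
length $b/2$. Let $U$ be the set of points of $\{1,\dots,n\}^k$ whose first
coordinate falls into the most popular one, so $|U|\ge n^k/4$. The points of $U$
are \emph{targets}, and those of $U+b\eone$ are \emph{decoys}. Every decoy is at
distance at least $b/2$ from every target. Let $\A$ be any set with
\[
  U\cup(U+b\eone)\cup(U+b'\eone)\;\subseteq\;\A\;\subseteq\;[0,2n]^k .
\]
For $u\in U$ put $g_u(a):=8\de|a-u|^2\le H/4$. Then
\begin{equation}\label{eq:gaps}
  g_u(u+b'\eone)=2\eps,\qquad g_u(u+b\eone)=\frac{\de H}{16},\qquad
  g_u(a)\ge\frac{\de H}{64}\ \text{ for all decoys }a.
\end{equation}

\emph{Environment.} For $0\le j<J$, window $j$ is the set
\[
  Y_j:=\{H/2+(2jw+i)\de:\ 0\le i<w\}\subset[H/2,\,3H/4],
\]
with mean $\bar y_j$. Distinct windows are more than $w\de>2\eps H$ apart. A
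\emph{menu} $\Me$ is a non-empty set of windows whose union has diameter at most
$\frac14$. There is an absorbing observation $\dagger$ (death) with reward $0$.
The other observations are the tuples $(\Me,u,y,j)$, where $\Me$ is a menu,
$u\in U$, $y$ lies in a window of $\Me$, and $j\in\Me$ is the
\emph{announcement}. From $(\Me,u,y,j)$, action $a$ has the following effect.
\begin{itemize}
\item With probability $g_u(a)/y\le\frac12$, the reward is $0$ and the next
observation is $\dagger$.
\item Otherwise the reward is $y-\g\bar y_j=(y-\bar y_j)+\bar y_j/H\in[\frac14,1]$,
and the next observation is $(\Me,u',y',j')$ with $(u',y',j')$ uniform on
$U\times Y_j\times\Me$.
\end{itemize}
The Bellman equations are solved by $V^*=y$ and $Q^*=y-g_u(a)$, and by
$V^*=Q^*=0$ at $\dagger$. So the rank is at most $m$. Let $\phi$ be $\eps$-safe.
Since $J|U|w\ge c_m(H/\de)^{1+k/2}$, it suffices to derive a contradiction from
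\begin{equation}\label{eq:small}
  |\St|\le J|U|w/8 .
\end{equation}

\emph{Step 1: States are narrow.} By \eqref{eq:gaps} and
Lemma~\ref{lem:squeeze}(ii), $V^*$ varies by at most $2\eps H$ within a state. So
either a state contains only histories ending in $\dagger$, or all its values lie
in one window, to which we say it \emph{belongs}. For every $B$, states of the
first kind have $v^*=0$. Since $G(s)\neq\emptyset$, Lemma~\ref{lem:value} gives
$|e|\le(2\eps H+\eps)H\le W$ for every $B$. All targets occurring in $s$ are
within $\sqrt{\eps/(8\de)}=H/\sqrt{8000}$ of an action in $G(s)$, so there are at
most $H^k$ of them.

\emph{Step 2: A menu with few states.} Call a window \emph{light} if at most
$|U|w/4$ states belong to it. By \eqref{eq:small}, at least $J/2$ windows are
light. Cover $[H/2,3H/4]$ by at most $3H$ intervals of length $\frac18$. One of
them contains the lowest points of at least $J/(6H)$ light windows. These windows
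form a menu $\Me$, which we fix from now on. Its size $M$ satisfies
\[
  M\ge\frac1{96\,w\de}\ge\frac1{192000\,\eps H}.
\]
For small $c_m$, the bound on $\eps$ therefore gives $\sqrt M\ge4H^{k+7}$, and
makes $M$ larger than any prescribed function of $m$. An \emph{$\Me$-history} is
one whose last observation has menu $\Me$.

\emph{Step 3: Announcements are rarely recorded.} Say that $(u,y)$ \emph{occurs in
$s$ with $j$} if some history in $s$ ends in $(\Me,u,y,j)$. Call $(u,y)$
\emph{rich in $s$} if it occurs in $s$ with at least $\sqrt M$ different $j$. Let
$Z_s$ be the set of pairs that are rich in $s$. Call $(\Me,u,y,j)$ \emph{regular}
if $(u,y)\in Z_{\phi(h)}$ for every history $h$ ending in this observation.

Fix a window of $\Me$. By Steps 1 and 2, there are at most $(|U|w/4)\cdot wH^k$
triples $(s,u,y)$ such that $y$ is in this window and $(u,y)$ occurs in $s$. Each
triple that is not rich makes fewer than $\sqrt M$ observations irregular. There
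are $|U|wM$ observations with menu $\Me$ and $y$ in the window. So the irregular
fraction is at most
\begin{equation}\label{eq:iota}
  \frac{wH^k}{4\sqrt M}\le\iota:=\frac1{8H^4},\qquad\text{and}\qquad
  (2W+\de)\,\iota\le\frac\de8 .
\end{equation}
The last inequality holds because $2W+\de=(0.006H^4+1)\de\le H^4\de$.

\emph{Step 4: The weighting.} Label each window of $\Me$ \emph{low}, \emph{high}
or \emph{test}, independently and uniformly. The announcements of a rich triple
miss the low or the high label with probability at most $2(2/3)^{\sqrt M}$. There
are at most $M^{C_m}$ rich triples, since $H\le M$, $1/\de\le96wM$ and
$|U|\le(H/\de)^{k/2}$. For large $M$, the union bound and Chebyshev's inequality
give a labeling with two properties: every rich triple occurs with a low and with
a high announcement, and at least $M/4$ windows are test windows. Fix such a
labeling. States inherit the label of their window.

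For each $s$ with $Z_s\ne\emptyset$ and each $a$, choose two $\Me$-histories in $s$:
\begin{itemize}
\item $h^-(s,a)$ has a low announcement, and its pair $(u,y)$ minimizes
$y-\frac12g_u(a)$ over $Z_s$;
\item $h^+(s,a)$ has a high announcement, and its pair $(u,y)$ maximizes
$y-2g_u(a)$ over $Z_s$.
\end{itemize}
Let $B(\cdot|sa)$ be the point mass on $h^-(s,a)$ if $s$ is low, and on $h^+(s,a)$
if $s$ is high. In a test state use $h^+(s,a)$ if $a$ is a decoy, and $h^-(s,a)$
otherwise. Where $Z_s=\emptyset$, choose $B$ arbitrarily.

\emph{Step 5: Errors add up in the surrogate.} Let $h$ end in $(\Me,u,y,j)$, and
let $\bar e(h,a)$ be the expectation of $e(h')$ given $h$, $a$ and survival. Then
$T_{v^*}(h,a)=(1-g_u(a)/y)(y+\g\bar e(h,a))$. Since $|\bar e|\le W\le y/2$,
\begin{equation}\label{eq:T}
  y+\g\bar e(h,a)-2g_u(a)\;\le\;T_{v^*}(h,a)\;\le\;y+\g\bar e(h,a)-\tfrac12g_u(a).
\end{equation}
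Let $\alpha$ be the supremum of $\bar e(h,a)$ over all $a$ and all $\Me$-histories
with a low announcement. Let $\beta$ be the corresponding infimum for high
announcements. Both lie in $[-W,W]$.

For a low state with $Z_s\ne\emptyset$, \eqref{eq:T} gives
\[
  v^*(s)\le\g\alpha+\sup_a\min_{(u,y)\in Z_s}\big(y-\tfrac12g_u(a)\big).
\]
So $v^*(s)\le\g\alpha+y$ for all $(u,y)\in Z_s$. Fix one pair $(u_0,y_0)\in Z_s$
of least value, the \emph{anchor} of $s$. Every other $(u,y)\in Z_s$ even
satisfies $v^*(s)\le\g\alpha+y-\de$. This is clear if $y\ge y_0+\de$. Otherwise
$y=y_0$ and $u\ne u_0$. Then every $a$ is at distance at least $\frac12$ from $u$
or from $u_0$, so $\frac12g_u(a)$ or $\frac12g_{u_0}(a)$ is at least $\de$.

Now let $h$ be an $\Me$-history with low announcement $j$, and $h'$ a surviving
successor. Its state belongs to window $j$. Let $I_1$ indicate that its pair
$(u',y')$ is the anchor of some state of this window, and $I_2$ that its last
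observation is irregular. Then
\[
  e(h')\le\g\alpha-\de+\de I_1+(2W+\de)I_2 .
\]
We have $\E I_1\le\frac14$ because the window is light, and $\E I_2\le\iota$. By
\eqref{eq:iota}, $\alpha\le\g\alpha-\frac58\de$, that is,
$\alpha\le-\frac58\de H$.

For a high state and $(u,y)\in Z_s$, \eqref{eq:T} gives
$v^*(s)\ge q^*(s,u)\ge y+\g\beta$. After a high announcement we therefore have
$e(h')\ge\g\beta-2WI_2$. So $\beta\ge\g\beta-\frac18\de$, that is,
$\beta\ge-\frac18\de H$. Since $\g\ge\frac12$,
\begin{equation}\label{eq:bias}
  \g(\beta-\alpha)\ge\de H/4 .
\end{equation}

\emph{Step 6: Test states choose decoys.} Let $s$ be a test state and
$(u,y)\in Z_s$. If $a$ is not a decoy, then $q^*(s,a)\le y+\g\alpha$. By
\eqref{eq:gaps}, \eqref{eq:T} and \eqref{eq:bias},
\[
  q^*(s,u+b\eone)\ge y+\g\beta-\de H/8\ge y+\g\alpha+\de H/8 .
\]
Let $\pi$ be any $\xi$-greedy policy with $\xi<\de H/8$. Then $\pi$ plays a decoy
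in every test state with $Z_s\ne\emptyset$.

\emph{Step 7: Losses add up in the real process.} Start $\pi\circ\phi$ from an
observation $x_0$ that is uniform among those with menu $\Me$. Actions affect the
observations only through death. We can therefore draw $x_1,x_2,\dots$ in advance
from the surviving dynamics, and each $x_t$ is again uniform. With probability at
least $\frac14(1-\iota)\ge\frac15$, $x_t$ is regular and has its value in a test
window. If the agent is then alive, it plays a decoy, whose gap is at least
$g_0:=\de H/64\le\frac12$.

Let $\ell_t$ be the expected gap at step $t$, and $\ell:=\sum_t\g^t\ell_t$. By
\eqref{eq:loss}, $\ell$ is the loss averaged over $x_0$. The probability of dying
in step $t$ is at most $2\ell_t/H$. Hence
$\sum_t\g^t\Pr(\text{dead at time }t)\le2\ell$, and
\[
  \ell\;\ge\;g_0\sum_t\g^t\big(\tfrac15-\Pr(\text{dead at time }t)\big)
  \;\ge\;g_0H/5-\ell .
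\]
So $\ell\ge\de H^2/640>\eps$, and some initial history has loss greater than
$\eps$. As this holds for all sufficiently small $\xi$, the map $\phi$ is not
$\eps$-safe.
\end{proof}

\paradot{Discussion}
Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}. The hard
environment is Markov, and its transition probabilities are themselves linear in
$m$ action features. So \eqref{eq:main} also holds for this much smaller class.
The lower bound does not rest on adversarial tie-breaking. For finite $\A$,
\eqref{eq:adm} already follows if \emph{some} optimal policy of each surrogate is
$\eps$-optimal, while Step~7 shows that \emph{every} optimal policy of one
surrogate fails.

%=====================================================================
\section{Quadratic Q-Values}\label{sec:quad}

Equation \eqref{eq:main} is a worst case over all action features. Particular
features can admit a smaller exponent. We determine it for quadratic Q-values, a
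common model in continuous control \cite{GLSL16}. In $d$ action dimensions their
rank can be $(d+1)(d+2)/2$. Put
\[
  \kappa:=\max_{1\le l\le d}\,l(d+1-l)=\lfloor(d+1)^2/4\rfloor .
\]
The number $l(d+1-l)$ is the dimension of the family of $(l-1)$-dimensional affine
subspaces of $\R^d$. Such subspaces arise as sets of optimal actions.

\begin{theorem}[Quadratic $Q^*$]\label{thm:quad}
Let $\A$ be the closed unit ball in $\R^d$, $d\ge1$, and let $0\le\g<1$.
\begin{itemize}
\item[(i)] If every $Q^*(h,\cdot)$ is a polynomial of degree at most $2$ and
$0<\eps\le H$, then
\[
  N(P,\eps)\le C_d\,(H^3/\eps)^{1+\kappa/2}\log^{d+2}(2H^3/\eps).
\]
\item[(ii)] For $0<\eps\le c_d$ there is an MDP with finitely many observations
and concave quadratic Q-values for which $N(P,\eps)\ge c_d\,\eps^{-1-\kappa/2}$.
\end{itemize}
\end{theorem}

We use two standard facts. By the S-lemma \cite{PT07}, a quadratic that is
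non-negative on $\Ball$ has the form
\begin{equation}\label{eq:slemma}
  f(a)=\tau(1-|a|^2)+\hat a^\top\Sigma\hat a,\qquad
  \hat a:=(1,a),\quad\tau\ge0,\quad\Sigma\succeq0 .
\end{equation}
By Cholesky factorization with complete pivoting \cite[Ch.\,10]{Hig02}, a positive
definite matrix equals, after a permutation of the coordinates,
$L\operatorname{diag}(\lambda_0^2,\dots,\lambda_d^2)L^\top$. Here $L$ is unit lower
triangular, $|L_{ij}|\le1$, and $\lambda_0\ge\dots\ge\lambda_d>0$. Each
$\lambda_i^2$ lies between the least eigenvalue and the largest diagonal entry of
the matrix.

\begin{proof}
(i) Let $0<\rho\le1$. We split the functions $f=f_h/H$ into at most
$C_d\rho^{-\kappa/2}\log^{d+2}(2/\rho)$ classes of $(72,\rho)$-similar functions.
The claim then follows from Theorem~\ref{thm:safe}, as in the proof of
Theorem~\ref{thm:upper}.

Write $f$ as in \eqref{eq:slemma}. Evaluating at $0$ and $\pm\mathbf e_i$ shows
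that $\tau$ and the diagonal entries of $\Sigma$ are at most $1$. Moreover
\begin{equation}\label{eq:split}
  f(a)+2\rho=(\tau+\rho)(1-|a|^2)+\hat a^\top(\Sigma+\rho I)\hat a .
\end{equation}
Factor $\Sigma+\rho I$ as above, so $\rho\le\lambda_i^2\le2$. Round each
$\lambda_i$ down to a power of two $\mu_i$. Put $D:=\operatorname{diag}(\mu_i)$ and
$\sigma:=1/(2d+2)$.

Next we write $L=\hat LZ$ with unit lower triangular factors such that, for $i>j$,
$\hat L_{ij}$ is an integer multiple of $\sigma\mu_i/\mu_j$ and
$|Z_{ij}|\le\sigma\mu_i/\mu_j\le\sigma$. This is possible by induction on $i-j$,
because
\[
  L_{ij}=\hat L_{ij}+Z_{ij}+\sum_{j<l<i}\hat L_{il}Z_{lj}
\]
and the sum involves only entries already chosen. The same induction gives
$|\hat L_{ij}|\le1+\sigma+2(d-1)\sigma\le2$. The entries of $D^{-1}ZD-I$ are at
most $\sigma$ in absolute value, so its operator norm is at most $\frac12$. Since
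$LD=\hat LD\,(D^{-1}ZD)$, in the permuted coordinates we obtain
\[
  \tfrac14\,\hat LD^2\hat L^\top\;\preceq\;\Sigma+\rho I\;\preceq\;9\,\hat LD^2\hat L^\top .
\]

Classify $f$ by the permutation, $\lfloor\log_2(\tau+\rho)\rfloor$, $D$ and
$\hat L$. By \eqref{eq:split}, $f+2\rho$ varies by a factor of at most $36$ within
a class, which gives $(72,\rho)$-similarity. The first three items take at most
$C_d\log^{d+2}(2/\rho)$ values. Given $D$, the number of possible $\hat L$ is at
most
\[
  \prod_{0\le j<i\le d}\frac{5\mu_j}{\sigma\mu_i}
  =C_d\prod_{l=1}^d\Big(\frac{\mu_{l-1}}{\mu_l}\Big)^{l(d+1-l)}
  \le C_d\Big(\frac{\mu_0}{\mu_d}\Big)^{\kappa}\le C_d\,\rho^{-\kappa/2}.
\]

(ii) Let $l:=\lfloor(d+1)/2\rfloor$ and write
$a=(a',a'')\in\R^{l-1}\times\R^{d+1-l}$. Let $\mathcal X$ be the set of
$(d+1-l)\times l$ matrices with entries in $10\sqrt\eps\,\mathbb Z$ and Frobenius
norm at most $\frac12$. Then $|\mathcal X|\ge c_d\eps^{-\kappa/2}$. For
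$X\in\mathcal X$ put
\[
  g_X(a):=\tfrac1{16}\,|a''-X(1,a')|^2\in[0,\tfrac14].
\]
If $|a'|\le\frac12$, the point $(a',X(1,a'))$ lies in $\Ball$ and is a zero of
$g_X$. If $\tilde X\ne X$, then $|(X-\tilde X)(1,a')|\ge5\sqrt\eps$ for $a'=0$ or
for some $a'=\mathbf e_i/2$. Hence
\begin{equation}\label{eq:conflict}
  \text{for $X\ne\tilde X$ there is an action $a$ with $g_X(a)=0$ and $g_{\tilde X}(a)>\eps$.}
\end{equation}
Also $\max g_X\ge\frac1{64}$, so $g_X$ takes the value $2\eps$ if
$\eps\le\frac1{128}$.

Let $J:=\lfloor1/(8\eps)\rfloor$. For $0\le j<J$, let $Y_j$ be a set of
$J|\mathcal X|$ points in $H/2+\eps H\cdot[4j,4j+1]$. The observations are the
pairs $(X,y)$ with $y\in\bigcup_jY_j$. Each is absorbing and pays a Bernoulli
reward with mean $y/H-g_X(a)$. Thus $Q^*=y-g_X(a)$ and $V^*=y$.

Suppose $\phi$ is $\eps$-safe and $|\St|<J|\mathcal X|$. By
Lemma~\ref{lem:squeeze}(ii), no state contains values from two different $Y_j$. In
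each $Y_j$ choose a $y_j$ that is not the least value of any state. For each $j$
and $X$ there must be a state $s_{jX}$ that contains a history ending in $(X,y_j)$
and in which all zeros of $g_X$ are admissible. Otherwise some policy plays an
inadmissible zero of $g_X$ at every such history. Its value there is $y_j$, so by
Lemma~\ref{lem:squeeze}(i), $y_j$ would be the least value of a state.

The states $s_{jX}$ differ for different $j$, and by \eqref{eq:conflict} also for
different $X$. So $|\St|\ge J|\mathcal X|$, a contradiction.
\end{proof}

\paradot{Discussion}
For fixed $\g$, representing the value and an $\eps$-optimal policy takes only
$O(\eps^{-1-d/2})$ states. Indeed, by \eqref{eq:slemma} the gap grows at most
quadratically as we move away from an optimal action, provided we stay on the
sphere when that action is on the sphere. So nets of the ball and the sphere with
mesh of order $\sqrt\eps$ suffice. For $d\ge3$ we have $\kappa>d$. Being able to
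\emph{recover} a good policy from every surrogate then needs polynomially more
states than being able to represent one. For $d=3$ the exponents are $3$ and
$\frac52$.

%=====================================================================
\section{Discussion}\label{sec:disc}

\paradot{Summary}
At rank $m\ge3$, order $(H^3/\eps)^{m/2}$ states suffice for a map that is safe
under all weightings, whatever the action space. For $\g\ge\frac12$ and
$\eps\le c_mH^{-(2m+11)}$, no feature map does better in the worst case, so the
exponents of both $\eps$ and $1-\g$ are optimal. For quadratic Q-values on a ball
and fixed $\g$, the optimal exponent of $1/\eps$ is
$1+\frac12\lfloor(d+1)^2/4\rfloor$.

\paradot{Outlook}
The results leave several questions open.
\begin{itemize}
\item The finite MDP of Theorem~\ref{thm:lower} has order $(H^3/\eps)^{m/2-1}$
actions. For a fixed finite $\A$ and $\eps\to0$, the bound of \cite{MH21b} is
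smaller than ours. What is the joint dependence on $|\A|$ and $m$?
\item Lemma~\ref{lem:squeeze} and the test states use action-dependent weightings.
For action-independent ones we have determined the exponent of $\eps$, but not
that of $H$.
\item We have not optimized the range of $\eps$ in Theorem~\ref{thm:lower}. Does
\eqref{eq:main} hold for all $\eps$ below a constant?
\item Theorem~\ref{thm:quad} leaves the logarithmic factors and the power of $H$
open. More generally, which geometric quantity of a given set of action features
determines its exponent?
\end{itemize}

%=====================================================================
%=====================================================================
\appendix
\section{List of Notation}\label{app:notation}

\begin{tabular}{@{}ll@{}}
\multicolumn{2}{@{}l}{\textbf{Original process}}\\
$\A,\ \Hi$ & action space, set of histories\\
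$\g,\ H$ & discount factor, horizon $1/(1-\g)$\\
$Q^*,\ V^*,\ f_h$ & optimal values, gap function $V^*(h)-Q^*(h,\cdot)$\\
$m,\ k$ & bound on the rank, $m-2$\\
$\kappa$ & $\lfloor(d+1)^2/4\rfloor$\\[1ex]
\multicolumn{2}{@{}l}{\textbf{Aggregation}}\\
$\phi,\ \St,\ B$ & feature map, state space, weighting\\
$T_v(h,a)$ & one-step backup of $v\circ\phi$\\
$q^*,\ v^*,\ e$ & surrogate values, value error $v^*\circ\phi-V^*$\\
$G(s)$ & actions with gap at most $\eps$ at all histories in $s$\\
$N(P,\eps),\ N_m(\eps,\g)$ & least size of an $\eps$-safe map, its worst case at rank $\le m$\\[1ex]
\multicolumn{2}{@{}l}{\textbf{Proof of Theorem~\ref{thm:lower}}}\\
$U,\ g_u$ & targets, gap function of target $u$\\
$Y_j,\ w,\ J,\ \de$ & window, its size, number of windows, value spacing\\
$\Me,\ M$ & menu, its size\\
$Z_s$ & pairs $(u,y)$ that are rich in $s$\\
$\alpha,\ \beta$ & bounds on the expected error after low and high announcements
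\end{tabular}

\end{document}
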